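# Sparse Regression with Arbitrary Design and Random Support: A Split Localization Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best subset selection predicts a $k$-sparse linear signal with error proportional to the noise variance $\sigma^2$, on every design. Known polynomial-time methods with such a fast rate need conditions on the design. We show that no condition is needed when the support is random, even if the coefficients are chosen adversarially after the support is drawn. For every design, a polynomial-time algorithm returns an $\tilde O(k^2)$-sparse vector with squared prediction error $\tilde O(\sigma^2k^2)$. The signal-to-noise ratio enters this bound only through logarithms, and the condition number does not enter it. The previous guarantee for random supports was a slow rate, which grows polynomially with the size of the signal. Without noise, the algorithm recovers the signal exactly whenever every $\tilde O(k^2)$ columns are linearly independent. It follows a randomized path of coordinatewise ridge penalties, adding just enough noise that the unknown support remains spread out given the path. Applications include Gaussian designs with unknown covariance and trend filtering on graphs.

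## 1 Introduction

We study the estimation of a vector $\beta^\star\in\mathbb R^p$ with at most $k$ nonzero entries from
$$
y=X\beta^\star+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\qquad S=\operatorname{supp}(\beta^\star). \tag{1.1}
$$
The design $X\in\mathbb R^{n\times p}$ is known and arbitrary. Best subset selection achieves $\|X(\hat\beta-\beta^\star)\|^2=O(\sigma^2k\log p)$. This is a *fast rate*: it is proportional to the noise variance, however large the signal is. The price is a search over all $\binom pk$ supports.

The Lasso has the same rate under a restricted eigenvalue condition (Bickel et al., 2009). Efficient methods are also known for some ill-conditioned designs, including those with small treewidth, few outlying eigenvalues or few latent variables (Kelner et al., 2021, 2023, 2024). When both the design and the support are worst case, finding a sparse solution is hard, even approximately (Natarajan, 1995; Foster et al., 2015).

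A second line of work lets the support be random. Tropp (2008) and Candès and Plan (2009) obtain exact recovery and fast rates in this model, but they assume incoherent columns and random signs. Chandrasekaran, Meka and Stavropoulos (2025) gave the first result for every design. They precondition $X$ and then run least squares under an $\ell_1$ constraint. For a normalized signal they reach mean squared error $\varepsilon$ from $\operatorname{poly}(k,\log p,1/\varepsilon)$ samples. The radius of the constraint scales with the signal, so this is a *slow rate*, and it does not yield exact recovery.

This leaves the following problem.

**Fast rates on every design.** *If the support is random, can a polynomial-time algorithm reach error $\sigma^2\operatorname{poly}(k)$, up to logarithms, for every $X$? Can it recover the signal exactly when $\sigma=0$?*

Repeating a slow-rate method on its own residual does not answer this. After one fit, the residual involves the selected columns. These were selected for their correlation with the true ones, so the new support is no longer random.

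We answer both questions affirmatively.

### 1.1 New Algorithm: Split Localization

Take $\sigma=1$. For weights $\nu\in[0,\infty)^p$, split the parameter into a sparse vector $\gamma$ and a dense vector $\beta$ close to it. Eliminating $\beta$ gives
$$
\min_\beta\Big\{\|z-X\beta\|^2+\sum_j\frac{(\beta_j-\gamma_j)^2}{\nu_j}\Big\}=\|z-X\gamma\|^2_{A(\nu)},
$$
where
$$
A(\nu)=C(\nu)^{-1},\qquad C(\nu)=I_n+\sum_j\nu_jX_jX_j^T .
$$
Accumulating correlations in this metric is the device of Split LBI (Huang et al., 2017), where $\nu$ is one fixed number. Here each column has its own weight, as in sparse Bayesian learning (Tipping, 2001), and the weights change along the path.

Suppose for now that the nonzero coefficients have modulus in $[1,B]$. Let $1/h$ be an integer. Draw independent $\zeta_0,\dots,\zeta_{1/h-1}\sim N(0,I_n/h)$ with average $\bar\zeta$, and put $y_t=y+\zeta_t-\bar\zeta$. Starting from $\ell_0=q_0=0\in\mathbb R^p$, iterate for $t=0,\dots,N-1$:
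$$
\begin{aligned}
\nu_{t,j}&=\frac kp\max\Big\{b^2\max\big(1,e^{b\ell_{t,j}-b^2q_{t,j}/2}\big):\ 1\le|b|\le B,\ b^2q_{t,j}\le Q\Big\},\\
z_t&=y_t+h^{-1/2}X\operatorname{diag}(\nu_t)^{1/2}g_t,\\
\ell_{t+1}&=\ell_t+hX^TA(\nu_t)z_t,\\
q_{t+1,j}&=q_{t,j}+hX_j^TA(\nu_t)X_j .
\end{aligned}\tag{1.2}
$$
The $g_t$ are independent $N(0,I_p)$ vectors, and an empty maximum is $0$. The output is $\hat\nu=\nu_\iota$, with $\iota$ uniform on $\{0,\dots,N-1\}$. The parameters $Q,h,N$ are set in Section 3. The maximum has a closed form, because $2\log b+b|\ell|-b^2q/2$ is concave in $b>0$.

We call (1.2) *Split Localization*. Like Eldan's (2013) stochastic localization, it observes the signal through a Gaussian channel whose covariance adapts to the past; see El Alaoui and Montanari (2022) for this view. It never computes the posterior, and keeps only $2p$ statistics of the past.

### 1.2 Behaviour of the Path

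Informally, the analysis has four parts.

1. The exponentials in (1.2) are likelihood ratios, hence martingales under pure noise. This forces the ridge fit with weights $\nu_t$ to have few degrees of freedom at most times.
2. The added noise hides the signal. Given the path, the support is still spread out, with $\nu_t$ in place of the uniform weights.
3. In the metric $A(\nu_t)$, columns drawn according to $\nu_t$ are nearly orthogonal. The true columns therefore cannot cancel.
4. Without cancellation, the evidence for each true column grows and its weight is retained. The ridge fit then has small bias.

### 1.3 Paper Organization

Section 2 gives the assumptions and compares them with earlier ones. Section 3 collects basic properties of the path, and Section 4 states the main theorems. Section 5 explains the proof, Section 6 gives two applications, and Section 7 concludes. Complete proofs are in the appendices.

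### 1.4 Notation

The columns $X_j$ are nonzero, without loss of generality. We write $P_J$ for the orthogonal projection onto the span of $\{X_j:j\in J\}$, and $\|v\|_A^2=v^TAv$. For weights $\nu$, put
$$
\Sigma(\nu)=X^TA(\nu)X,\qquad \operatorname{lev}_j(\nu)=\nu_j\Sigma_{jj}(\nu),\qquad \operatorname{df}(\nu)=\sum_j\operatorname{lev}_j(\nu).
$$
Let $\pi=k/p$, $v_j=\beta^\star_jX_j$, $\mu_U=\sum_{j\in U}v_j$ and $\mu=X\beta^\star$. Throughout, $1\le k\le p$ and $0<\delta\le1/4$, and $c$ is a universal constant that may change between occurrences. Running time counts real arithmetic operations, comparisons, square roots, exponentials, logarithms and random draws.

## 2 Assumptions and Comparisons

### 2.1 Basic Assumptions

The vector $\beta^\star$ is random and independent of $\epsilon$. Its law is unknown and may depend on $X$.

**Assumption 1 (Spread support).** Almost surely $|S|\le k$, and
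$$
\mathbb P(R\subseteq S)\le (k/p)^{|R|}\qquad\text{for every }R\subseteq\{1,\dots,p\}.
$$

*Remark 1.* A uniformly random $k$-set satisfies this condition, and so does any subset chosen from it. An adversary may thus inspect $X$ and the random set before choosing signs and magnitudes. The condition is the spread property from the study of sunflowers (Alweiss et al., 2021). Mossel et al. (2022) use it to compare a planted set with pure noise, as we do in a different setting.

**Assumption 2 (Dynamic range).** Almost surely $1\le|\beta_j^\star|\le B$ for all $j\in S$.

Assumption 2 does not restrict the column norms or the noise level. It is removed in Theorem 2.

### 2.2 Comparison of Guarantees

Let $\rho$ bound the signal-to-noise ratio $\|X\beta^\star\|/\sigma$. At a fixed failure probability, the polynomial-time guarantees compare as follows.

| | Design | Signal | Squared prediction error |
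|---|---|---|---|
| Bickel et al. (2009) | restricted eigenvalue | any $k$-sparse | $O(\sigma^2k\log p)$ |
| Candès and Plan (2009) | incoherent, bounded operator norm | random support and signs | $O(\sigma^2k\log p)$ |
| Chandrasekaran et al. (2025) | any | random support | polynomial in $\rho$ |
| Theorem 2 | any | Assumption 1 | $\sigma^2k^2\operatorname{polylog}(p\rho)$ |

The method of Chandrasekaran et al. also leaves $O(k^2(\log\log\kappa)^2)$ coordinates unconstrained, where $\kappa$ is the condition number. Our bound has the same power of $k$ and no dependence on $\kappa$, and our estimator is sparse.

## 3 Basic Properties of Paths

We fix
$$
\begin{gathered}
Q=32\log(p/\delta),\qquad r=\lceil\log_2(2k)\rceil,\qquad H=40kQ^{3/2}\log(4B),\\
T=\lceil 2048\,rH/\delta\rceil^{-1},\qquad N=\lceil(24k^3Q^2p)^2\rceil,\qquad h=T/N .
\end{gathered}\tag{3.1}
$$
In particular $Q\ge44$, $128kQT\le1$ and $4hp\le1$.

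Write $A_t=A(\nu_t)$, and let $\mathcal F_t$ be generated by $z_0,\dots,z_{t-1}$. Define
$$
\theta_t=h\sum_{u<t}A_uz_u,\qquad \Gamma_t=h\sum_{u<t}A_u,\qquad L_t(v)=\exp\big(v^T\theta_t-\tfrac12v^T\Gamma_tv\big).
$$
The exponential in (1.2) is $L_t(bX_j)$. Let $\mathbb P_v$ be the law of the path when $y\sim N(v,I_n)$.

**Proposition 1 (Likelihood along the path).** *Under $\mathbb P_v$, the conditional law of $z_t$ given $\mathcal F_t$ is $N(v,C(\nu_t)/h)$. On $\mathcal F_t$, the density of $\mathbb P_v$ with respect to $\mathbb P_0$ is $L_t(v)$.*

**Proposition 2 (Degrees of freedom under pure noise).** *For every design,*
$$
\mathbb E_0\Big[h\sum_{t<N}\operatorname{df}(\nu_t)\Big]\le H .
$$

Both are proved in Appendix B.

## 4 Path Consistency and Fast Rates

### 4.1 Consistency of Split Localization

The ridge fit $(I-A(\nu))y$ has variance at most $\operatorname{df}(\nu)$ and squared bias at most $\|\mu\|^2_{A(\nu)}$. The path makes both quantities small.

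**Theorem 1 (Path consistency).** *Let $\sigma=1$ and let Assumptions 1 and 2 hold. For every $X$, with probability at least $1-4\delta$,*
$$
\operatorname{df}(\hat\nu)+\|\mu\|^2_{A(\hat\nu)}+\sum_{j\in S}\|v_j\|^2_{A(\hat\nu)}\ \le\ d:=\frac{5H}{T\delta}.
$$
*Here $d\le c\,k^2\delta^{-2}\log^4(p/\delta)\log^2(4B)$.*

### 4.2 Consistency of the Refitted Estimator

We obtain a sparse estimator by sampling columns according to their leverages and refitting. A preliminary balancing step removes Assumption 2.

**Theorem 2 (Fast rate on every design).** *Let Assumption 1 hold and let $\sigma>0$. Suppose that $\|X\beta^\star\|\le\rho\sigma$ and $\max_j\|\beta_j^\star X_j\|\le\Lambda\sigma$ almost surely, where $\rho,\Lambda\ge1$. Put*
$$
s=c\,k^2\delta^{-2}\log^5(p/\delta)\log^2(k\rho/\delta).
$$
*Given $(X,y,k,\sigma,\rho,\Lambda,\delta)$, one can compute in time $\operatorname{poly}(n,p,1/\delta,\log\rho,\log\Lambda)$ a vector $\hat\beta$ such that, with probability at least $1-\delta$,*
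$$
|\operatorname{supp}\hat\beta|\le s,\qquad \|X(\hat\beta-\beta^\star)\|^2\le s\sigma^2 .
$$

*Remark 2.* On an ill-conditioned design, the terms $\beta_j^\star X_j$ can be exponentially larger than their sum. The parameter $\Lambda$ allows for this, and it affects only the running time.

**Theorem 3 (Exact recovery).** *Let $X$ be any integer matrix, let $y=X\beta^\star$, and let Assumptions 1 and 2 hold. Put*
$$
s=c\,k^2\delta^{-2}\log^5(p/\delta)\log^2(4B).
$$
*In time $\operatorname{poly}(n,p,1/\delta,\log B)$ one can compute $\hat\beta$ with the following properties, with probability at least $1-\delta$.*

1. Sparse solution: *$X\hat\beta=y$ and $|\operatorname{supp}\hat\beta|\le s$.*
2. Recovery: *if every set of at most $s+1$ columns is linearly independent, then $\hat\beta=\beta^\star$.*

*Remark 3.* Rational matrices are covered by scaling. Independence of every $2k$ columns is necessary for all $k$-sparse vectors to be identifiable. Theorem 3 needs the same qualitative condition at order $\tilde O(k^2)$, with no bound on coherence or on any eigenvalue.

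## 5 Proof Ideas for the Path Consistency Theorem

The quantity to control is the accumulated correlation $v_i^T\Gamma_tv_j$ between true columns. While these correlations are small, one column can be factored out of the likelihood:
$$
L_t(\mu_U)\le 2L_t(v_j)L_t(\mu_{U\setminus j}).
$$
The weights are defined so that $\pi\beta_j^{\star2}L_t(v_j)\le\nu_{t,j}$, whatever the unknown coefficient is.

Factoring out a set $R$ leaves the likelihood of $\mu_{S\setminus R}$, averaged over the supports that contain $R$. Under pure noise this average is a supermartingale. Its variance is controlled by the corresponding averages for the sets $R\cup\{j\}$. We bound this whole hierarchy at once, using barriers that rise at a speed proportional to $|R|+1$. The crossing probability then decays fast enough in $|R|$ for a union bound over all sets.

The outcome is a bound on all mixed moments of the $\beta_j^{\star2}$ by products of the weights $\nu_{t,j}$. We combine it with the deterministic inequality
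$$
\sum_{i,j}\nu_i\nu_j\Sigma_{ij}^2\le\operatorname{df}(\nu)
$$
and with Proposition 2. This shows that the correlations do stay small. Stopping times make the argument noncircular.

## 6 Applications

### 6.1 Application: Gaussian Designs with Unknown Covariance

**Corollary 1.** *Let the rows of $X$ be independent $N(0,\Omega)$, with $\Omega$ arbitrary and unknown. Let $\beta^\star$ be independent of $X$ and satisfy Assumption 1. Suppose $\|\beta^\star\|_\Omega\le\rho_0\sigma$ and $|\beta_j^\star|\sqrt{\Omega_{jj}}\le\Lambda_0\sigma$ for all $j$, where $\rho_0,\Lambda_0\ge1$. Apply Theorem 2 with $\rho=2\sqrt n\rho_0$ and $\Lambda=2\sqrt n\Lambda_0$. If $n\ge cs\log(p/\delta)$, then with probability at least $1-2\delta$,*
$$
\|\hat\beta-\beta^\star\|_\Omega^2\le4s\sigma^2/n .
$$

*Proof.* By (F5) in Appendix A and a union bound over supports, with probability at least $1-\delta$ all $(s+k)$-sparse vectors $w$ satisfy
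$$
\tfrac14n\|w\|_\Omega^2\le\|Xw\|^2\le4n\|w\|_\Omega^2 .
$$
Condition on such an $X$ and apply Theorem 2. ∎

### 6.2 Application: Trend Filtering on Graphs

Suppose that $\gamma^\star=D\beta^\star$, rather than $\beta^\star$, satisfies Assumption 1. Let $\Pi$ be the orthogonal projection onto $X\ker D$, and let $r'$ be its rank. Since $\beta^\star-D^\dagger\gamma^\star\in\ker D$,
$$
(I-\Pi)y=(I-\Pi)XD^\dagger\gamma^\star+(I-\Pi)\epsilon .
$$
This is model (1.1) on the range of $I-\Pi$. Apply Theorem 2 to it, and put $\hat\mu=\Pi y+(I-\Pi)XD^\dagger\hat\gamma$. By (F4), with probability at least $1-2\delta$,
$$
\|\hat\mu-X\beta^\star\|^2\le\sigma^2\big(s+2r'+3\log(1/\delta)\big).
$$

Now let $X=I$ and let $D$ be a power of the Laplacian of a connected graph. This is the graph trend filtering model of Wang et al. (2016), and $r'=1$. Signals with $k$ random knots can thus be denoised in polynomial time with error $\tilde O(\sigma^2k^2)$, on every connected graph and for every power. For piecewise constant signals, Fan and Guan (2018) obtain a fast rate for all supports by graph cuts.

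## 7 Conclusion

A random support is enough for fast rates in polynomial time on every design. It also gives exact recovery under a linear independence condition alone.

The results have limitations. The error is quadratic in $k$, whereas best subset selection is linear, and we do not know whether this gap can be closed. The noise is Gaussian with known variance, and the dependence on $1/\delta$ is polynomial. The iteration count in (3.1) is a large polynomial chosen for the proof.

## Appendix A: Some Useful Technical Lemmas

We use the following published facts.

- **(F1)** For $m\ge2$, the monic Hermite polynomials satisfy $\|\mathrm{He}_i(Z)\|_m\le(m-1)^{i/2}\sqrt{i!}$, where $Z\sim N(0,1)$ (hypercontractivity; Janson, 1997, Chapter 5). Expanding $e^{aZ-a^2/2}=\sum_ia^i\mathrm{He}_i(Z)/i!$ gives $\|e^{aZ-a^2/2}-1-aZ\|_m\le2ma^2$ whenever $ma^2\le1/4$.
- **(F2)** For $m\ge2$, martingale differences satisfy $\|\sum_t\Delta_t\|_m\le m(\sum_t\|\Delta_t\|_m^2)^{1/2}$ (Burkholder, 1988, with Minkowski's inequality).
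- **(F3)** Let independent positive semidefinite matrices of dimension at most $p$ have norms at most $1/\lambda$, and let their sum have mean $I$. Then the sum is $\succeq I/2$ with probability at least $1-pe^{-\lambda/8}$ (Tropp, 2012, Theorem 1.1).
- **(F4)** $\mathbb P(\chi^2_u>2u+3\log(1/\delta))\le\delta$ (Laurent and Massart, 2000, Lemma 1).
- **(F5)** For $u\le n$, the singular values of an $n\times u$ standard Gaussian matrix lie within $\sqrt u+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).

**Lemma 1 (Geometry of the split metric).** *For any weights $\nu$, with the convention $0/0=0$:*

1. *$\nu_j\Sigma_{jj}\le1$;*
2. *$\sum_i\nu_i\Sigma_{ij}^2\le\Sigma_{jj}$, and hence $\sum_{i,j}\nu_i\nu_j\Sigma_{ij}^2\le\operatorname{df}(\nu)$;*
3. *$\|Xb\|_{A(\nu)}^2\le\sum_jb_j^2/\nu_j$ for every $b\in\mathbb R^p$.*

*Proof.* The matrix $V=A^{1/2}X\operatorname{diag}(\nu)^{1/2}$ satisfies $VV^T=I-A\preceq I$. Apply $V$ to a coordinate vector for part 1, $V^T$ to $A^{1/2}X_j$ for part 2, and $V$ to $(b_j/\sqrt{\nu_j})_j$ for part 3. ∎

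Call $b$ *admissible* for column $j$ at time $t$ if $1\le|b|\le B$ and $b^2q_{t,j}\le Q$. By (1.2) and Lemma 1(1), an admissible $b$ satisfies
$$
\pi b^2L_t(bX_j)\le\nu_{t,j},\qquad
\|bX_j\|^2_{A_t}\le\frac1{\pi\max(1,L_t(bX_j))}\le\frac pk . \tag{A.1}
$$

## Appendix B: Proof of the Basic Path Properties

*Proof of Proposition 1.* The $y_t$ are jointly Gaussian with mean $v$. Each has covariance $I+(1/h-1)I=I/h$, and the cross-covariances are $I-I=0$. So they are independent.

The weights $\nu_t$ are $\mathcal F_t$-measurable, and $(y_t,g_t)$ is independent of $\mathcal F_t$. This gives the conditional law. The ratio of the conditional densities is $\exp(hv^TA_tz_t-\frac h2v^TA_tv)$, and the product of these ratios is $L_t(v)$. ∎

*Proof of Proposition 2.* We have
$$
h\operatorname{df}(\nu_t)=\sum_j\nu_{t,j}(q_{t+1,j}-q_{t,j}).
$$
Fix $j$ and $t$, put $f(g)=L_t(gX_j)$, and let $b$ be admissible. For $|x|\le|b|/\sqrt Q$,
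$$
f(b+x)f(b-x)=f(b)^2e^{-q_{t,j}x^2}\ge f(b)^2/e,
$$
so $f(b+x)+f(b-x)\ge f(b)$. On the interval $|g-b|\le|b|/\sqrt Q$ we have $|b|/2\le|g|\le2|b|$. Therefore
$$
b^2\max(1,f(b))\le2\sqrt Q\int_{|g-b|\le|b|/\sqrt Q}|g|\,(1+f(g))\,dg .
$$
Let $\kappa_t(g)$ be the indicator that $|g|\le2|b|$ for some admissible $b$. Then
$$
\nu_{t,j}\le2\pi\sqrt Q\int_{1/2\le|g|\le2B}\kappa_t(g)\,g^2\,\big(1+L_t(gX_j)\big)\frac{dg}{|g|}.
$$

Put $e_t=\kappa_t(g)g^2(q_{t+1,j}-q_{t,j})$, which is $\mathcal F_t$-measurable. Telescope up to the last time at which $\kappa_t(g)=1$, and use (A.1) for that last step. This gives $\sum_te_t\le4Q+4hp\le5Q$ on every path. By Proposition 1,
$$
\mathbb E_0\sum_te_t\big(1+L_t(gX_j)\big)=\mathbb E_0\sum_te_t+\mathbb E_{gX_j}\sum_te_t\le10Q .
$$
Integrating in $g$ and summing over $j$ gives the bound $p\cdot2\pi\sqrt Q\cdot2\log(4B)\cdot10Q=H$. ∎

## Appendix C: Proof of Path Consistency

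Here $\mathbb E$ refers to the joint law of $\beta^\star$ and the path. The symbol $\mathbb E_\beta$ integrates over the marginal law of $\beta^\star$, with the path held fixed. By Proposition 1, every nonnegative function $\phi$ of $(\beta^\star,z_0,\dots,z_{t-1})$ satisfies
$$
\mathbb E\,\phi=\mathbb E_0\,\mathbb E_\beta[\phi\,L_t(\mu)]. \tag{C.1}
$$

### C.1 Regular Signals

At time $t$, put $x_{ij}=|v_i^TA_tv_j|$ for $i,j\in S$. Let $\Psi_j$ be the sum of the numbers $x_{ij}^2/x_{jj}$ over $i\in S\setminus j$, with the $r-1$ largest omitted. It is $0$ if there are fewer than $r$ terms. Define
$$
W_t=2r\sum_{i\ne j}x_{ij}^2+16k\sum_jx_{jj}(\Psi_j/8)^r,\qquad K_t=h\sum_{u<t}W_u .
$$
Apply Cauchy–Schwarz separately to the omitted terms and to the others. Since $\Psi_j\le8+8(\Psi_j/8)^r$, every $j\in S$ satisfies
$$
\Big(\sum_{i\in S\setminus j}x_{ij}\Big)^2\le2r\sum_{i\in S\setminus j}x_{ij}^2+2kx_{jj}\Psi_j\le16kx_{jj}+W_t . \tag{C.2}
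$$

Call $\beta^\star$ *regular* at time $t\le N$ if
$$
\text{(R1)}\quad v_j^T\Gamma_tv_j\le Q\ \text{ for all }j\in S,\qquad\qquad\text{(R2)}\quad K_t\le\frac1{8T}.
$$
Let $\chi_t$ be the indicator of regularity. It is nonincreasing in $t$, and $\chi_0=1$.

**Lemma 2 (Factoring out one column).** *If $\chi_t=1$, then for all $j\in U\subseteq S$,*
$$
\sum_{i\in S\setminus j}|v_i^T\Gamma_tv_j|\le\frac12,\qquad
\beta_j^{\star2}L_t(\mu_U)\le\frac{2\nu_{t,j}}\pi L_t(\mu_{U\setminus j}).
$$

*Proof.* By Cauchy–Schwarz in time and (C.2), the square of the first sum is at most $T(16kQ+K_t)\le1/4$. Next,
$$
L_t(\mu_U)=L_t(v_j)\,L_t(\mu_{U\setminus j})\exp(-v_j^T\Gamma_t\mu_{U\setminus j}).
$$
The last factor is at most $e^{1/2}\le2$. By (R1) and Assumption 2, $\beta_j^\star$ is admissible, so (A.1) applies. ∎

### C.2 The Support Stays Spread

For $R\subseteq\{1,\dots,p\}$, define the $\mathcal F_t$-measurable quantity
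$$
G_t(R)=2^{-(|R|+1)t/N}\,\pi^{-|R|}\,\mathbb E_\beta\big[\mathbf 1\{R\subseteq S\}\,\chi_t\,L_t(\mu_{S\setminus R})\big].
$$
By Assumption 1, $G_0(R)\le1$, and $G_t(R)=0$ if $|R|>k$. Let $\tau$ be the first $t\le N$ at which $G_t(R)>2$ for some $R$, with $\tau=\infty$ if there is none.

**Lemma 3.** $\mathbb P(\tau\le N,\ \chi_\tau=1)\le\delta$.

*Proof.* We first work under $\mathbb P_0$, where the vectors $\eta_t=\sqrt hA_t^{1/2}z_t$ are independent and standard normal. Fix $R$ with $|R|\le k$. Put $a=|R|+1\le N$ and $\omega=2^{-a/N}\le1-a/(2N)$. For a function $f$ of $\beta^\star$, write
$$
\langle f\rangle_t=2^{-at/N}\pi^{-|R|}\,\mathbb E_\beta\big[\mathbf 1\{R\subseteq S\}\,\chi_t\,L_t(\mu_{S\setminus R})\,f\big],
$$
so that $\langle1\rangle_t=G_t(R)$.

Let $w=\sqrt hA_t^{1/2}\mu_{S\setminus R}$. One step multiplies $L_t(\mu_{S\setminus R})$ by $e^{w^T\eta_t-\|w\|^2/2}$. Since $\chi_{t+1}\le\chi_t$,
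$$
G_{t+1}(R)\le\omega\big(G_t(R)+u_t^T\eta_t+\Delta_t\big), \tag{C.3}
$$
where
$$
u_t=\langle w\rangle_t,\qquad \Delta_t=\big\langle e^{w^T\eta_t-\|w\|^2/2}-1-w^T\eta_t\big\rangle_t .
$$

*The linear term.* Let $t<\tau$ and $j\notin R$. By Lemma 2,
$$
\langle\beta_j^{\star2}\rangle_t\le2\nu_{t,j}\,2^{t/N}G_t(R\cup\{j\})\le8\nu_{t,j}.
$$
Cauchy–Schwarz then gives $\langle\beta_j^\star\rangle_t^2\le8\nu_{t,j}\langle\mathbf 1\{j\in S\}\rangle_t$. We have $u_t=\sqrt hA_t^{1/2}\sum_{j\notin R}\langle\beta_j^\star\rangle_tX_j$, so Lemma 1(3) and $|S|\le k$ yield
$$
\|u_t\|^2\le8hk\,G_t(R). \tag{C.4}
$$
Put $\lambda=a/(8kT)\ge16aQ$. By (C.4), $(1-\omega)G_t(R)\ge\frac\lambda2\|u_t\|^2$. Summing (C.3) gives
$$
G_{\tau\wedge N}(R)\le1+Y_R+Z_R, \tag{C.5}
$$
where
$$
Y_R=\sum_{t<\tau\wedge N}\Big(\omega u_t^T\eta_t-\frac\lambda2\omega^2\|u_t\|^2\Big),\qquad Z_R=\omega\sum_{t<\tau\wedge N}\Delta_t .
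$$
Since $u_t$ is $\mathcal F_t$-measurable, $\mathbb E_0e^{\lambda Y_R}=1$. Hence $\mathbb P_0(Y_R>1/2)\le e^{-\lambda/2}\le e^{-aQ}$.

*The remainder.* Put $m=kQ$. If $\chi_t=1$, then (A.1) gives $\|w\|^2\le hkp$, and $mhkp\le1/4$. The variables $\Delta_t\mathbf 1\{t<\tau\}$ are martingale differences. By (F1) and Minkowski's inequality, applied conditionally on $\mathcal F_t$, their $L^m$ norms are at most $4mhkp$. By (F2) and the choice of $N$,
$$
\|Z_R\|_m\le4m^2kp/\sqrt N\le1/6 .
$$
Hence $\mathbb P_0(Z_R>1/2)\le3^{-m}\le e^{-kQ}$.

*Union bound.* If $\tau\le N$, then by (C.5) some $R$ has $Y_R>1/2$ or $Z_R>1/2$. So
$$
\mathbb P_0(\tau\le N)\le\sum_{i=0}^kp^ie^{-(i+1)Q}+(2p)^ke^{-kQ}\le4pe^{-Q}\le4\delta^{32}.
$$

*Change of measure.* Take $R=\emptyset$ in (C.5) and drop the negative terms of $Y_\emptyset$. With (C.4), this bounds the $L^2(\mathbb P_0)$ norm of $G_{\tau\wedge N}(\emptyset)$ by $1+\sqrt{16kT}+1/6\le2$. Apply (C.1) to each event $\{\tau=t,\chi_t=1\}$, and then Cauchy–Schwarz:
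$$
\mathbb P(\tau\le N,\ \chi_\tau=1)=\mathbb E_0\big[\mathbf 1\{\tau\le N\}\,2^{\tau/N}G_\tau(\emptyset)\big]\le8\delta^{16}\le\delta . \qquad∎
$$

**Lemma 4 (Moment bounds).** *Let $t<N$ and put $I_t=\chi_t\mathbf 1\{t<\tau\}$. For every set $R$ and every nonnegative $\mathcal F_t$-measurable $f$,*
$$
\mathbb E\Big[I_t\,f\prod_{j\in R}\beta_j^{\star2}\Big]\le4\,\mathbb E_0\Big[f\prod_{j\in R}4\nu_{t,j}\Big]. \tag{C.6}
$$
*Consequently, $\mathbb E[I_tW_t]\le256\,r\,\mathbb E_0\operatorname{df}(\nu_t)$.*

*Proof.* The product on the left vanishes unless $R\subseteq S$. Apply (C.1), and then Lemma 2 once for each element of $R$. The left side of (C.6) is at most
$$
\mathbb E_0\Big[\mathbf 1\{t<\tau\}\,f\,2^{|R|+1}G_t(R)\prod_{j\in R}2\nu_{t,j}\Big].
$$
Since $G_t(R)\le2$ for $t<\tau$, this proves (C.6).

Write $\Sigma=\Sigma(\nu_t)$, so that $x_{ij}^2=\beta_i^{\star2}\beta_j^{\star2}\Sigma_{ij}^2$. By (C.6) for pairs and Lemma 1(2),
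$$
\mathbb E\Big[I_t\sum_{i\ne j}x_{ij}^2\Big]\le64\,\mathbb E_0\operatorname{df}(\nu_t).
$$
For the second part of $W_t$, we use
$$
\Psi_j^r\le\sum_{\substack{i_1,\dots,i_r\ne j\\ \text{distinct}}}\ \prod_{l=1}^r\frac{\beta_{i_l}^{\star2}\Sigma_{i_lj}^2}{\Sigma_{jj}} .
$$
Indeed, the sum over the last index omits at most $r-1$ terms, so it is at least $\Psi_j$. The same holds for each earlier index in turn. By (C.6) for sets of size $r+1$ and Lemma 1(2),
$$
\mathbb E\Big[I_t\sum_jx_{jj}\Psi_j^r\Big]\le4\,\mathbb E_0\sum_j4\nu_{t,j}\Sigma_{jj}\Big(\sum_i\frac{4\nu_{t,i}\Sigma_{ij}^2}{\Sigma_{jj}}\Big)^r\le16\cdot4^r\,\mathbb E_0\operatorname{df}(\nu_t).
$$
Thus $\mathbb E[I_tW_t]\le(128r+256k2^{-r})\,\mathbb E_0\operatorname{df}(\nu_t)$. The claim follows from $2^r\ge2k$. ∎

### C.3 True Columns Are Retained

**Lemma 5.** *With probability at least $1-\delta$, the following holds for all $t<N$: if $\chi_t=1$, then (R1) holds at time $t+1$.*

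*Proof.* Condition on $\beta^\star$, fix $j\in S$, and put $a_t=v_j^T\Gamma_tv_j$. By Proposition 1, $v_j^T\theta_t=v_j^T\Gamma_t\mu+M_t$, where $M_t$ has conditionally centred Gaussian increments with variances $a_{t+1}-a_t$. Hence $\exp(-M_t/2-a_t/8)$ is a martingale with mean one. By the maximal inequality, with probability at least $1-\delta/k$,
$$
M_t\ge-a_t/4-2\log(k/\delta)\qquad\text{for all }t .
$$
On this event, Lemma 2 shows that whenever $\chi_t=1$,
$$
\log L_t(v_j)\ge a_t/4-1/2-2\log(k/\delta).
$$

Suppose $\chi_t=1$. If $a_t\ge Q/2$, then $L_t(v_j)\ge p$, and (A.1) gives $a_{t+1}\le a_t+h$. If $a_t<Q/2$, then (A.1) gives $a_{t+1}\le Q/2+hp$. Regularity at $t$ implies regularity at all earlier times. Therefore $a_{t+1}\le Q/2+hp+T\le Q$. A union bound over $j\in S$ finishes the proof. ∎

*Proof of Theorem 1.* Let $\vartheta$ be the first $t\le N$ with $\chi_t=0$, or $\infty$ if there is none. By Lemma 4 and Proposition 2,
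$$
\mathbb E\,K_{\vartheta\wedge\tau\wedge N}=h\sum_{t<N}\mathbb E[I_tW_t]\le256\,rH .
$$
So $K_{\vartheta\wedge\tau\wedge N}>1/(8T)$ has probability at most $2048\,rHT\le\delta$.

Outside this event and the exceptional event of Lemma 5, we cannot have $\vartheta\le\tau\wedge N$, since both (R1) and (R2) would then hold at time $\vartheta$. By Lemma 3, the event $\{\tau\le N,\ \tau<\vartheta\}$ has probability at most $\delta$. Hence $\mathcal E=\{\vartheta>N,\ \tau>N\}$ has probability at least $1-3\delta$.

On $\mathcal E$, (R1) and Lemma 2 give
$$
h\sum_{t<N}\Big(\|\mu\|_{A_t}^2+\sum_{j\in S}\|v_j\|^2_{A_t}\Big)=\mu^T\Gamma_N\mu+\sum_{j\in S}v_j^T\Gamma_Nv_j\le k\big(2Q+\tfrac12\big)\le H .
$$
By (C.6) with $R=\emptyset$ and Proposition 2,
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\,h\sum_{t<N}\operatorname{df}(\nu_t)\Big]\le4H .
$$
Since $\iota$ is uniform, the left side of the inequality in Theorem 1, multiplied by $\mathbf 1_{\mathcal E}$, has mean at most $5H/T$. Markov's inequality completes the proof. ∎

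## Appendix D: Proof of Consistency of the Refitted Estimator

The first lemma is ridge leverage sampling (Alaoui and Mahoney, 2015).

**Lemma 6 (From weights to columns).** *Let $\operatorname{df}(\nu)\le d'$ with $d'\ge1$, and put $\lambda=8\log(p/\delta)$. Include each $j$ in $J$ independently with probability $p_j=\min(1,\lambda\operatorname{lev}_j(\nu))$. With probability at least $1-2\delta$,*
$$
|J|\le2\lambda d',\qquad I-P_J\preceq2A(\nu).
$$

*Proof.* Since $\mathbb E|J|\le\lambda d'$, Chernoff's bound shows that the first claim fails with probability at most $e^{-\lambda d'/3}\le\delta$.

Put $C'=I+\sum_{j\in J}(\nu_j/p_j)X_jX_j^T$. On the range of $X$, the matrix $A^{1/2}C'A^{1/2}$ is a sum of independent positive semidefinite terms, and its mean is $I$. The random terms have norm at most $1/\lambda$. The deterministic terms can be divided into pieces of norm at most $1/\lambda$. Both $C'$ and $C(\nu)$ are the identity on the orthogonal complement of the range. By (F3), $C'\succeq C(\nu)/2$ with probability at least $1-\delta$.

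Finally, $C'$ is the identity on the orthogonal complement of the selected columns. Hence $I-P_J\preceq C'^{-1}\preceq2A(\nu)$. ∎

*Proof of Theorem 3.* Let $\omega=\prod_j\|X_j\|^{-1}$. If a column lies outside the span of some other columns, its squared distance to that span is a ratio of two Gram determinants. The numerator is a positive integer, and the denominator is at most $\omega^{-2}$ by Hadamard's inequality. So the distance is at least $\omega$.

Choose $\sigma_0>0$ with $2d\sigma_0^2<\omega^2$. Run (1.2) with design $X/\sigma_0$ and response $y/\sigma_0+g$, where $g\sim N(0,I_n)$. Sample $J$ from $\hat\nu$ as in Lemma 6. By Theorem 1, with probability at least $1-6\delta$ we have $|J|\le2\lambda d$ and
$$
\|(I-P_J)X_j\|^2\le\|(I-P_J)v_j\|^2\le2d\sigma_0^2<\omega^2\qquad(j\in S).
$$
Thus every true column lies in the span of the selected columns. We can therefore solve $X\hat\beta=y$ with $\operatorname{supp}\hat\beta\subseteq J$. Under the independence condition, $S\subseteq J$ and this solution is unique. Replace $\delta$ by $\delta/6$. ∎

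The last lemma constructs a regularized version of the radial isotropic position of Forster (2002).

**Lemma 7 (Balancing).** *Let Assumption 1 hold, with $\|\mu\|\le\rho$ and $\max_j\|v_j\|\le\Lambda$ almost surely, where $\rho,\Lambda\ge1$. In time $\operatorname{poly}(n,p,\log\Lambda)$, and without using $y$, one can compute $\nu^0$ such that $\operatorname{df}(\nu^0)\le16k^2/\delta$ and*
$$
\mathbb P\Big(\max_j\|v_j\|_{A(\nu^0)}\le3\rho\Big)\ge1-\delta .
$$

*Proof.* Put $\varphi=16k^2/(\delta p)$ and start from $\nu_j=\varphi/\|X_j\|^2$. While some $j$ has $\operatorname{lev}_j<\varphi/2$ and $\nu_j\|X_j\|^2<k^2\Lambda^2$, double $\nu_j$. A doubling at most doubles $\operatorname{lev}_j$ and increases no other leverage. So all leverages stay at most $\varphi$, and $\operatorname{df}\le p\varphi$. There are $O(p\log(2p\Lambda))$ doublings. Let $\nu^0$ be the result, and write $A=A(\nu^0)$.

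Call $j$ *balanced* if $\operatorname{lev}_j\ge\varphi/2$. Every other $j$ has $\|v_j\|_A^2\le\beta_j^{\star2}/\nu_j^0\le1/k^2$. For balanced $i$ and $j$, let $c_{ij}=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}$. By Lemma 1(2),
$$
\sum_{i,j\text{ balanced}}c_{ij}^2\le\frac{4\operatorname{df}(\nu^0)}{\varphi^2}\le\frac{4p}\varphi .
$$
Let $S'$ be the balanced part of $S$. By Assumption 1, the sum of $c_{ij}^2$ over distinct $i,j\in S'$ has mean at most $4\pi^2p/\varphi=\delta/4$.

With probability at least $1-\delta$, this sum is at most $1/4$. Then $(c_{ij})_{i,j\in S'}\succeq I/2$, and so
$$
\sum_{j\in S'}\|v_j\|_A^2\le2\|\mu_{S'}\|_A^2\le2(\rho+1)^2\le9\rho^2 . \qquad∎
$$

*Proof of Theorem 2.* Draw $g\sim N(0,I_n)$ and put $y^\pm=y\pm\sigma g$. Given $\beta^\star$, these vectors are independent with law $N(\mu,2\sigma^2I)$. Rescale $X$ and $y$ so that $2\sigma^2=1$. Then Lemma 7 applies.

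*Reduction to Theorem 1.* Compute $\nu^0$ and a Cholesky factorization $C(\nu^0)=\Phi\Phi^T$. With a fresh $g'\sim N(0,I_p)$, put
$$
\tilde y=\Phi^{-1}\big(y^++X\operatorname{diag}(\nu^0)^{1/2}g'\big),\qquad \tilde X_j=\alpha_j\Phi^{-1}X_j,\qquad \tilde\beta_j=\beta_j^\star/\alpha_j,
$$
where $\alpha_j>0$ is chosen so that $\|\tilde X_j\|=\delta/k$. Given $\beta^\star$, we have $\tilde y\sim N(\tilde X\tilde\beta,I)$. By Lemma 7, $\|\tilde\beta\|_\infty\le B:=3k\rho/\delta$ with probability at least $1-\delta$. Run (1.2) on $(\tilde X,\tilde y)$ with this $B$, and call the output $\tilde\nu$.

For the analysis, define $\beta^\circ=0$ if $\|\tilde\beta\|_\infty>B$. Otherwise let $\beta^\circ$ be $\tilde\beta$ with its entries of modulus below $1$ set to zero. Then $\beta^\circ$ satisfies Assumptions 1 and 2, and in the second case $\|\tilde X(\tilde\beta-\beta^\circ)\|\le\delta$.

Two Gaussian laws with covariance $I$ whose means are within $\delta$ have total variation distance at most $\delta$. So we can couple $\tilde y$ with a response generated from $\beta^\circ$ such that, with probability at least $1-2\delta$, they agree and $\|\tilde\beta\|_\infty\le B$. Let tildes also mark quantities formed from $\tilde X$. By Theorem 1, with probability at least $1-6\delta$,
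$$
\widetilde{\operatorname{df}}(\tilde\nu)\le d,\qquad \|\Phi^{-1}\mu\|^2_{\tilde A(\tilde\nu)}\le2d+2\delta^2\le4d .
$$

*Return to the original design.* Set $\nu_j=\nu_j^0+\alpha_j^2\tilde\nu_j$. Then $C(\nu)=\Phi\tilde C(\tilde\nu)\Phi^T\succeq C(\nu^0)$. Since $d\ge16k^2/\delta$,
$$
\|\mu\|^2_{A(\nu)}\le4d,\qquad \operatorname{df}(\nu)\le\operatorname{df}(\nu^0)+\widetilde{\operatorname{df}}(\tilde\nu)\le2d .
$$

*Refitting.* Sample $J$ from $\nu$ as in Lemma 6. Let $\hat\beta$ be a least squares fit of $y^-$ on the columns in $J$. Given $\beta^\star$, the set $J$ is independent of $y^-$. By Lemma 6 and (F4), with probability at least $1-9\delta$ we have $|J|\le4\lambda d$ and
$$
\|X\hat\beta-\mu\|^2=\|(I-P_J)\mu\|^2+\|P_J(y^--\mu)\|^2\le8d+8\lambda d+3\log(1/\delta).
$$
Undo the scaling and replace $\delta$ by $\delta/9$. The running time follows from (3.1) and Lemma 7. ∎
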